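\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}

\title{Countable Traces Imply Learning in the Limit\\ with Finite Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a measurable class of functions can be predicted with finitely many mistakes on every sequence if and only if it has countably many restrictions to every countable set. This settles a conjecture of Lu on inductive inference: it is true for measurable classes, and we show that it is false in general. By voting among runs of globally stable algorithms, we obtain much more for these classes. One deterministic learner, which does not know the distribution, almost surely settles on a fixed optimal function, even under label noise, and its entire history of outputs reveals finitely many bits. Conversely, every class with a deterministic learner of finite total information can be predicted with finitely many mistakes.
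\end{abstract}

\section{Introduction}

A learner that receives an endless stream of examples may settle on an answer, or it may keep revising. One way to measure the difference is the \emph{total information}
\begin{align}\label{eq:TI}
TI_D(\A)=\sup_n I\big(S_n;\,\A(S_1),\dots,\A(S_n)\big).
\end{align}
Here $S_n$ consists of the first $n$ examples of an i.i.d.\ stream from $D$, and $\A$ is a deterministic learner. Pradeep, Nachum and Gastpar~\cite{PNG} bounded the information in a \emph{single} output for classes of finite Littlestone dimension, that is, classes with a uniform mistake bound~\cite{LD}.

This paper concerns inductive inference, where the number of mistakes is finite but need not be bounded. A class $\HH\subseteq\Y^\X$ is \emph{consistent}~\cite{Lu24} if some learner $\Phi$ satisfies
\begin{align}\label{eq:cons}
\sum_{n=0}^\infty \mathbf{1}\big[\Phi(S_n)(x_{n+1})\neq h(x_{n+1})\big]<\infty
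\end{align}
for every $h\in\HH$ and every sequence $x_1,x_2,\dots$, where $S_n=((x_i,h(x_i)))_{i\le n}$. Countable classes are consistent. Thresholds on $\RR$ are not, since binary search produces an infinite mistake tree in which every branch is realized by a threshold. Earlier work leaves three questions about the classes in between.

\begin{enumerate}
\item Lu~\cite{Lu24} proved that a consistent class has no mistake tree with uncountably many realized branches, and conjectured the converse. Is this the only obstruction?
\item Wu and Santhanam~\cite{WS} studied instances drawn i.i.d.\ from a \emph{known} distribution $\mu$. They proved that a binary class can be predicted with almost surely finitely many mistakes exactly when it is countable modulo $\mu$-null sets. If this holds for every $\mu$, does one learner work for all $\mu$?
\item Malliaris and Moran~\cite[Question 4.2]{MM} asked whether a learner for a Littlestone class can eventually almost always output the same hypothesis. They achieved this up to null sets. For which classes can it be literally the same function?
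\end{enumerate}

For measurable classes, one condition answers all three questions: $\HH$ has \emph{countable traces}, meaning that it has countably many restrictions to each countable subset of $\X$ (Theorem~\ref{thm:borel}). In particular, the first two answers are positive. Without measurability both are negative (Proposition~\ref{prop:ladder}).

An information-theoretic characterization holds with no measurability assumption at all. A class is consistent if and only if it can be learned with finite total information under every realizable discrete distribution (Theorem~\ref{thm:all}). This is a counterpart, for learning in the limit, of the equivalence in~\cite{PNG}.

Our learner is built on the key idea of~\cite{PNG}: run a globally stable algorithm on many independent samples and keep only what recurs. In our setting there is no dimension from which to compute a sample size or a stability parameter. We therefore run countably many algorithms, prove that one of them returns a fixed optimal function with positive probability, and hold a weighted vote among all of them. To get from countable traces to the online learner that this construction needs, we use a game from descriptive set theory.

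Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:pre} fixes definitions and tools. The theorems appear in Section~\ref{sec:main} and their proofs in Section~\ref{sec:proofs}. Section~\ref{sec:ladder} contains the counterexample.

\section{Related Work}\label{sec:rel}

Lu~\cite{Lu24} showed that a mistake bound depending only on $h$ exists exactly for countable unions of Littlestone classes. More recently, Lu~\cite{Lu26} showed that consistency is strictly weaker, and characterized it for arbitrary binary classes by the existence of an order on finite samples that is well founded along each target. Such an order certifies learnability. The tree conjecture says that a single obstruction explains every failure, and to our knowledge it had remained open.

In~\cite{BHMvHY} and~\cite{MM}, the data need only be realizable in the closure of $\HH$. Finitely many mistakes, and eventually zero error, are then possible exactly when $\HH$ has no infinite Littlestone tree. Agnostic rates for such classes appear in~\cite{HM}. Here, as in~\cite{Lu24,WS}, the target belongs to $\HH$, and many more classes are learnable (Example~\ref{ex:alg}).

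Learning with little information was studied in~\cite{Bassily}. Global stability, and the device of guessing a label where two runs disagree, come from~\cite{BLM}. Global stability cannot in general be boosted close to $1$ uniformly over distributions~\cite{CMY}. Our sample sizes depend on the distribution.

We also borrow identification by enumeration~\cite{Gold}, locking sequences~\cite{BB}, and the use of Baire category in almost sure testing~\cite{DP}. Our game combines the unfolded perfect set game~\cite[Section 21]{Kechris} with the ordinal game values of~\cite{BHMvHY}. Counting restrictions to countable sets is a familiar test for tameness in model theory~\cite{Shelah}.

\section{Preliminaries}\label{sec:pre}

\subsection{Learning and Total Information}

The label set is any $\Y\subseteq\NN$ with $0\in\Y$, the main case being $\Y=\{0,1\}$. The domain $\X$ and the class $\HH$ are nonempty. A \emph{learner} is a deterministic map from finite samples to $\Y^\X$. We write $L_S(f)$ for the fraction of examples in $S$ that $f$ mislabels, and $L_D(f)=\Pr_{(x,y)\sim D}[f(x)\ne y]$.

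A distribution $D$ is \emph{realizable} if $L_D(h)=0$ for some $h\in\HH$. It is \emph{well specified} if some $h\in\HH$ minimizes $L_D$ among all measurable functions. The latter allows any noise under which $h(x)$ remains a most likely label.

Since learners are deterministic, the mutual information in~\eqref{eq:TI} is the entropy of $(\A(S_1),\dots,\A(S_n))$, taken to be infinite if this variable is not discrete.

We work in two settings.

\subsubsection*{Discrete setting}
Here $\X$ and $\HH$ are arbitrary, distributions have countable support, and no measurability is required.

\subsubsection*{Borel setting}
Here $\HH$ is \emph{measurable} in the sense of~\cite{BHMvHY}: $\X$ is Polish and $\HH=\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $(\theta,x)\mapsto h_\theta(x)$ is Borel. All Borel distributions are allowed, and $(S,x)\mapsto\A(S)(x)$ must be universally measurable. If this map is Borel, we call the learner Borel.

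\subsection{Traces and Trees}

\begin{definition}
$\HH$ has \emph{countable traces} if $\{h|_C:h\in\HH\}$ is countable for every countable $C\subseteq\X$.
\end{definition}

A \emph{mistake tree} is an infinite complete binary tree in which each node carries an instance and the two edges leaving it carry distinct labels. An infinite branch thus lists a sequence of examples. It is \emph{realized} if one $h\in\HH$ agrees with all of them. In contrast, an infinite Littlestone tree~\cite{BHMvHY} only requires each \emph{finite} path to agree with some $h\in\HH$.

\begin{example}[Algebraic sets]\label{ex:alg}
Let $\HH$ consist of the indicators of zero sets of real polynomials on $\RR^\ell$, of all degrees. This class is measurable and uncountable. It contains all finite sets, so it has an infinite Littlestone tree. Yet it has countable traces: by Hilbert's basis theorem, an algebraic set $V$ agrees on $C$ with the Zariski closure of a finite subset of $V\cap C$.
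\end{example}

\subsection{Tools from Descriptive Set Theory}

Let $\BB=\NN^\NN$. A subset of a Polish space $Z$ is \emph{analytic} if it is the projection of a closed subset of $Z\times\BB$, and \emph{coanalytic} if its complement is analytic. We use the following facts from~\cite{Kechris}.
\begin{enumerate}
\item[(F1)] Every nonempty Polish space is a continuous image of $\BB$. Borel sets are analytic. Analytic sets are universally measurable, and are closed under projections, Borel preimages, and countable unions and intersections. Universally measurable maps are closed under composition.
\item[(F2)] (Jankov--von Neumann, Theorem 18.1.) For Borel $B\subseteq Z\times\X$, a universally measurable map selects a point from each nonempty section $B_z$.
\item[(F3)] (Novikov, Theorem 28.5, in complementary form.) If countably many coanalytic sets $C_i$ cover a Borel set, then it has a partition into Borel sets $B_i\subseteq C_i$.
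\item[(F4)] (Boundedness, Theorem 31.1.) A well-founded analytic relation on a Polish space has countable rank.
\end{enumerate}

\subsection{A Consistent Class Admits Globally Stable Algorithms}

Let $\Phi$ satisfy~\eqref{eq:cons}, and in the Borel setting assume that $\Phi$ is Borel. For samples $T,T'$, let $\xi(T,T')$ be an instance on which $\Phi(T)$ and $\Phi(T')$ differ, or a fixed instance if they are equal. In the Borel setting, (F2) lets us take $\xi$ universally measurable. By first sorting the pair in a fixed (Borel) linear order, we ensure $\xi(T,T')=\xi(T',T)$.

A \emph{program} reads a fixed number of unlabeled instances and outputs a labeled sample. Programs are generated by three rules, where $t,t'$ are programs and $y\in\Y$ is a constant.
\begin{enumerate}
\item Output the empty sample.
\item Run $t$ to get $T$, read a fresh instance $x$, and append $(x,y)$ to $T$.
\item Run $t$ and $t'$ on separate fresh instances to get $T$ and $T'$, and append $(\xi(T,T'),y)$ to $T$.
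\end{enumerate}
There are countably many programs. List them as $t_1,t_2,\dots$, inserting copies of the first rule so that $t_j$ reads at most $j$ instances. Algorithm $G_j$ runs $t_j$ and applies $\Phi$ to the result. For instances drawn i.i.d.\ from $\mu$, put
\begin{align}
q_j(f)=\Pr[G_j=f],
\end{align}
where equality of functions means equality on all of $\X$.

\begin{lemma}\label{lem:stable}
For every $\mu$ and every $h\in\HH$, there are $j$ and $f$ such that $q_j(f)>0$ and $f=h$ $\mu$-almost everywhere.
\end{lemma}

The proof is in Section~\ref{sec:pf1}.

\section{Countable Traces Imply Learning in the Limit with Finite Information}\label{sec:main}

Fix integers $1\le J_n\le n^{1/6}$ with $J_n\to\infty$. Algorithm $A_\Phi$ runs each of $G_1,\dots,G_{J_n}$ on disjoint blocks of the sample. It scores functions by their frequency, discounting votes from $G_j$ by a factor of $j$. Among the recurring functions of nearly smallest empirical error, it keeps those of nearly largest score. Exact ties may persist forever, so it merges the winners by a pointwise maximum.

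\begin{algorithm}
\caption{Algorithm $A_\Phi$}\label{alg}
\begin{algorithmic}
\Require a sample $S$ of size $n\ge1$
\State $J\gets J_n$, \ $\gamma\gets 1/J$, \ $k\gets\lfloor n/J\rfloor$
\State Split the first $kJ$ instances into $k$ blocks of size $J$
\For{$j=1,\dots,J$}
\State Run $G_j$ on each block
\State $\hat q_j(f)\gets$ fraction of the blocks that give $f$
\EndFor
\State $\hat s(f)\gets\max_{j\le J}\hat q_j(f)/j$
\State $\FF_0\gets\{f:\hat s(f)\ge2\gamma\}$
\State $\FF_1\gets\{f\in\FF_0: L_S(f)\le\min_{g\in\FF_0}L_S(g)+2\gamma\}$
\State $\FF_2\gets\{f\in\FF_1:\hat s(f)\ge\max_{g\in\FF_1}\hat s(g)-2\gamma\}$
\State Output the pointwise maximum of $\FF_2$ ($0$ if $\FF_2=\emptyset$)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:vote}
Let $\Phi$ satisfy~\eqref{eq:cons}, with $\Phi$ Borel in the Borel setting. For every well-specified $D$ there is a function $f_D$ with $L_D(f_D)=\min_{h\in\HH}L_D(h)$ such that the following hold.
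\begin{enumerate}
\item For all $n\ge n_0(D)$,
\begin{align}\label{eq:rate}
\Pr[A_\Phi(S_n)\ne f_D]\le 4J_n^2\,e^{-n/(4J_n^3)}.
\end{align}
In particular, almost surely $A_\Phi(S_n)=f_D$ for all large $n$.
\item $TI_D(A_\Phi)<\infty$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:pf1} proves this theorem. The next one, proved in Section~\ref{sec:pf2}, shows that each of its conclusions characterizes consistency.

\begin{theorem}\label{thm:all}
In the discrete setting, the following are equivalent for every class $\HH$.
\begin{enumerate}
\item[(a)] $\HH$ is consistent.
\item[(b)] Some learner almost surely makes finitely many mistakes on an i.i.d.\ stream from $D$, for every realizable $D$.
\item[(c)] There is a learner $\A$ such that every realizable $D$ has a function $f_D$ with $L_D(f_D)=0$ and, almost surely, $\A(S_n)=f_D$ for all large $n$.
\item[(d)] There is a learner $\A$ such that, for every realizable $D$, $L_D(\A(S_n))\to0$ in probability and $TI_D(\A)<\infty$.
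\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:borel}
For a measurable class $\HH$, conditions (a)--(d) are also equivalent to each of the following.
\begin{enumerate}
\item[(e)] $\HH$ has countable traces.
\item[(f)] No mistake tree has uncountably many realized branches.
\item[(g)] No mistake tree has all of its branches realized.
\item[(h)] For every Borel distribution $\mu$ on $\X$, the class $\HH$ is countable modulo $\mu$-null sets.
\end{enumerate}
When they hold, a Borel learner satisfies~\eqref{eq:cons}. Hence Theorem~\ref{thm:vote} applies, and (b)--(d) hold in the Borel setting too.
\end{theorem}

The implication (f)$\Rightarrow$(a) is Lu's conjecture for measurable classes. The implication (h)$\Rightarrow$(b) answers the second question of the introduction, and (e)$\Leftrightarrow$(c) answers the third. The proof is in Section~\ref{sec:pf3}. None of these results concerns computability or running time.

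\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:vote}}\label{sec:pf1}

We begin with global stability.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\nu_j$ be the law of the output of $t_j$, and let $\nu=\sum_j2^{-j}\nu_j$. Define a Markov kernel $K$ on samples as follows. Given $T$, with probability $1/2$ draw $x\sim\mu$, and otherwise draw $T'\sim\nu$ and put $x=\xi(T,T')$. Draw $y$ from a fixed distribution of full support on $\Y$, and append $(x,y)$ to $T$. If $T\sim\nu$, the law of the result is a countable mixture of the $\nu_j$. Therefore, for Borel $N$,
\begin{align}\label{eq:null}
\nu(N)=0\ \Longrightarrow\ K(T,N)=0\text{ for $\nu$-a.e. }T.
\end{align}
(In the discrete setting, all measurability qualifiers can be ignored.)

Let $M$ be the Borel set of samples in which every example is labeled by $h$ and is mispredicted by $\Phi$ given the examples before it. By~\eqref{eq:cons}, no infinite sequence has all its prefixes in $M$. Put
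\begin{align}
Z=\{T\in M:K(T,M)=0\}.
\end{align}
This set is $\nu$-measurable, by Fubini's theorem for completed measures. We claim that $\nu(Z)>0$.

Suppose not, and let $N_0\supseteq Z$ be a Borel null set. By~\eqref{eq:null} we can choose Borel null sets $N_{i+1}\supseteq\{T:K(T,N_i)>0\}$. Their union $N=\bigcup_{i\ge0}N_i$ is null, and $K(T,N)=0$ whenever $T\notin N$. The empty sample lies in $M$ and has positive mass, so it lies in $M\setminus N$. Every $T\in M\setminus N$ has $K(T,M\setminus N)>0$, so it can be extended by one example within $M\setminus N$. Repeating this gives an infinite sequence with all prefixes in $M$, a contradiction.

Every label is guessed with positive probability. Hence, for $T\in Z$, the function $\Phi(T)$ agrees with $h$ at $\mu$-almost every $x$, and at $\xi(T,T')$ for $\nu$-almost every $T'$. Since $\xi$ is symmetric, for almost every pair $(T,T')\in Z^2$ both $\Phi(T)$ and $\Phi(T')$ agree with $h$ at $\xi(T,T')$. By the definition of $\xi$, they are then the same function. So for some $T\in Z$, the function $f=\Phi(T)$ satisfies $\nu\{T':\Phi(T')=f\}>0$. This means that $q_j(f)>0$ for some $j$.
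\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
The algorithm evaluates $\xi$ and $\Phi$ finitely many times, and it can test $\Phi(T)=\Phi(T')$ at the single point $\xi(T,T')$. In the Borel setting it is thus universally measurable. Events such as $\{G_j=f\}$ are measurable by (F1), since $\{T:\Phi(T)=f\}$ is coanalytic for Borel $f$.

Let $\mu$ be the marginal of $D$ on $\X$, let $L^*=\min_{h\in\HH}L_D(h)$, and define the true score $s(f)=\max_{j\ge1}q_j(f)/j$. If $s(f)\ge a>0$, then $q_j(f)\ge a$ for some $j\le1/a$. Hence
\begin{align}\label{eq:count}
|\{f:s(f)\ge a\}|\le 1/a^2.
\end{align}

\noindent\textit{The limit function.}
Every $f$ of positive score is measurable, so $L_D(f)\ge L^*$. By Lemma~\ref{lem:stable}, equality holds for at least one such $f$. By~\eqref{eq:count}, there is a largest score $s^*>0$ among functions of error $L^*$, and
\begin{align}
W=\{f:s(f)=s^*,\ L_D(f)=L^*\}
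\end{align}
is finite. Let $f_D$ be the pointwise maximum of $W$. At almost every $x$, each member of $W$ predicts a most likely label. The same is then true of $f_D$, so $L_D(f_D)=L^*$.

Only finitely many functions have score at least $s^*/2$. Hence there is $0<\Delta<s^*/2$ such that every $f\notin W$ satisfies
\begin{align}\label{eq:gap}
s(f)<s^*-\Delta\quad\text{or}\quad L_D(f)>L^*+\Delta.
\end{align}

\noindent\textit{Concentration.}
Note that $k\ge J$ and $k\ge n/(2J)$. Let $E$ be the event that
\begin{align}
|\hat q_j(f)-q_j(f)|&\le\gamma&&\text{for all $j\le J$ and all $f$},\label{eq:E1}\\
|L_S(f)-L_D(f)|&\le\gamma&&\text{whenever }s(f)\ge\gamma.\label{eq:E2}
\end{align}
Fix $j$. As observed in~\cite{PNG}, almost surely no function with $q_j(f)=0$ is returned twice. This follows from Fubini's theorem. All such functions therefore have $\hat q_j(f)\le1/k\le\gamma$.

Number the functions with $q_j(f)>0$ by positive integers, and send all others to $0$. By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}, the empirical distribution function of $k$ independent copies of this variable is uniformly within $\gamma/2$ of the true one, except with probability $2e^{-k\gamma^2/2}$. Comparing jumps gives~\eqref{eq:E1} for this $j$.

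By~\eqref{eq:count}, condition~\eqref{eq:E2} concerns at most $J^2$ fixed functions. Hoeffding's inequality and a union bound give
\begin{align}
\Pr[E^c]&\le2Je^{-k/(2J^2)}+2J^2e^{-2n/J^2}\nonumber\\
&\le4J^2e^{-n/(4J^3)}\le4n^{1/3}e^{-\sqrt n/4}.\label{eq:PE}
\end{align}

\noindent\textit{The vote.}
Suppose that $E$ holds and that $n$ is large enough for $4\gamma\le\Delta$. We show that $\FF_2=W$.

Indices $j>J$ contribute less than $\gamma$ to a score, so $|\hat s(f)-s(f)|\le\gamma$ for all $f$. Thus $W\subseteq\FF_0$, and~\eqref{eq:E2} applies to all of $\FF_0$. The least empirical error in $\FF_0$ then lies in $[L^*-\gamma,L^*+\gamma]$. It follows that $W\subseteq\FF_1$, and that every $f\in\FF_1$ has $L_D(f)\le L^*+4\gamma$.

By~\eqref{eq:gap}, every $f\in\FF_1\setminus W$ has $\hat s(f)<s^*-3\gamma$. Every $f\in W$ has $\hat s(f)\in[s^*-\gamma,s^*+\gamma]$. Hence $\FF_2=W$. Together with~\eqref{eq:PE} and the Borel--Cantelli lemma, this proves item~1.

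\smallskip
\noindent\textit{The entropy.}
List the functions of positive score as $f_1,f_2,\dots$ in nonincreasing order of score. By~\eqref{eq:count}, $s(f_i)\le i^{-1/2}$, so $q_j(f_i)\le Ji^{-1/2}$ for $j\le J$.

A member of $\FF_0$ is returned at least $2\gamma k\ge2$ times by some $G_j$. So almost surely $\FF_0\subseteq\{f_1,f_2,\dots\}$, and $\pi_i=\Pr[f_i\in\FF_0]$ satisfies
\begin{align}
\sum_i\sqrt i\,\pi_i\le\sum_i\sqrt i\sum_{j\le J}k^2q_j(f_i)^2\le k^2J^2\le n^2.
\end{align}
By H\"older's inequality,
\begin{align}
\sum_i\pi_i^{4/5}\le\Big(\sum_i\sqrt i\,\pi_i\Big)^{4/5}\Big(\sum_ii^{-2}\Big)^{1/5}\le2n^2.
\end{align}

The output is determined by the bits $b_i=\mathbf 1[f_i\in\FF_2\triangle W]$. Put $p_n=\Pr[\FF_2\ne W]$. Then $\Pr[b_i=1]\le p_n$ for all $i$, and $\Pr[b_i=1]\le\pi_i$ when $f_i\notin W$. A bit with mean $p$ has entropy at most $cp^{9/10}$, for an absolute constant $c$. Therefore
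\begin{align}
H(A_\Phi(S_n))\le\sum_iH(b_i)\le c\,p_n^{1/10}\big(|W|+2n^2\big).
\end{align}
This is finite for every $n$. It is also summable, because~\eqref{eq:PE} bounds $p_n$ for large $n$. Hence $TI_D(A_\Phi)\le\sum_nH(A_\Phi(S_n))<\infty$.
\end{proof}

\textbf{Remark.} For any $\psi(n)=o(n)$, a slowly growing $J_n$ makes~\eqref{eq:rate} eventually at most $e^{-\psi(n)}$. Under noise, a bound of $e^{-c_Dn}$ with $c_D>0$ is impossible. Take one instance, both binary hypotheses, and a fair label, and suppose by symmetry that $f_D=0$. Raising the probability of the label $1$ to $1/2+\tau$ multiplies the probability of any sample by at most $(1+2\tau)^n$. For small $\tau$ the learner would still converge to $0$, which is no longer optimal.

\subsection{Proof of Theorem~\ref{thm:all}}\label{sec:pf2}

We use the following form of learning by enumeration.

\begin{lemma}\label{lem:enum}
Assign to each finite sequence $x_1,\dots,x_m$ a list of functions $g_{m,1},g_{m,2},\dots$ Suppose that for every $h\in\HH$ and every infinite sequence, the list of some prefix contains a function that agrees with $h$ on the whole sequence. Then some learner satisfies~\eqref{eq:cons}. It is Borel if each $g_{m,i}(x)$ is Borel in $(x_1,\dots,x_m,x)$.
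\end{lemma}

\begin{proof}
Fix an enumeration of the pairs $(m,i)$. After $n$ examples, output $g_{m,i}$ for the first pair with $m\le n$ such that $g_{m,i}$ fits all $n$ examples, or output $0$ if there is none. This rule is Borel when the lists are. Suppose that $g_{m^*,i^*}$ agrees with $h$ on the whole sequence. After time $m^*$, each mistake permanently eliminates one of the finitely many pairs that precede $(m^*,i^*)$.
\end{proof}

Theorem~\ref{thm:vote} shows that (a) implies (c) and (d). Also (c) implies (b), since almost surely $f_D$ labels the entire stream correctly. It remains to derive (a) from (b) and from (d).

Fix $h\in\HH$ and an infinite sequence, and let $C$ be its set of instances. Let $\PP$ be the set of distributions on $C$. It is convex and complete in the $\ell_1$ metric. Both the distributions of full support and the finitely supported distributions with rational weights are dense in $\PP$.

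Let $T$ range over the countably many samples from $C$ labeled by $h$. Write $P_{T,\mu}$ for the law of the stream that starts with $T$ and continues with i.i.d.\ instances from $\mu$, labeled by $h$. The probability of an event determined by the first $n$ examples is $n$-Lipschitz in $\mu$.

In each case below, we recover $h|_C$ from finitely many labeled points of $C$ and finitely many rationals, by a rule that depends on neither $h$ nor $C$. A finite prefix supports only countably many such descriptions, so Lemma~\ref{lem:enum} gives (a).

\smallskip
\noindent\textit{From (b).}
Let $\PP_T$ be the set of $\mu$ such that, with $P_{T,\mu}$-probability at least $2/3$, the learner makes no mistake after $T$. This set is closed, being an intersection of closed sets over finite horizons.

The sets $\PP_T$ cover $\PP$. Indeed, given $\mu$, there is $m$ such that no mistake occurs after time $m$ with probability at least $2/3$, and we average over the first $m$ examples. By Baire's theorem, some $\PP_T$ has nonempty interior. So there are a finitely supported rational $\mu_0$ and a rational $\lambda\in(0,1)$ such that
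\begin{align}\label{eq:mix}
(1-\lambda)\mu_0+\lambda\delta_x\in\PP_T\quad\text{for all }x\in C.
\end{align}

Let $D_0$ be $\mu_0$ labeled by $h$. The description is $(T,D_0,\lambda)$. It gives $h$ directly on the support of $\mu_0$. For any other $x$, say that a label $y$ \emph{passes} if, when $T$ is followed by i.i.d.\ examples from $(1-\lambda)D_0+\lambda\delta_{(x,y)}$, the learner makes no mistake after $T$ with probability at least $2/3$.

The prediction at the first occurrence of $x$ after $T$ has the same law for every $y$. Hence at most one label passes. Decode $x$ as that label, or as $0$ if none passes. By~\eqref{eq:mix}, this gives $h(x)$ for every $x\in C$.

\smallskip
\noindent\textit{From (d).}
Now let $\PP_T$ be the set of $\mu$ such that, for every $n>|T|$, some function $f_n^\mu$ satisfies
\begin{align}
P_{T,\mu}[\A(S_n)=f_n^\mu]\ge2/3.
\end{align}
By the Lipschitz property, $\PP_T$ is closed, and each map $\mu\mapsto f_n^\mu$ is locally constant on it.

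These sets also cover $\PP$. To see this, fix $\mu$ and let $B<\infty$ be the total information. For each $n$, some value of $(\A(S_1),\dots,\A(S_n))$ has probability at least $2^{-B}$, and at most $2^B$ values do. These values form a tree under taking prefixes. By K\"onig's lemma, some infinite sequence of outputs has probability at least $2^{-B}$. By L\'evy's zero--one law, its conditional probability given some prefix $T$ is at least $2/3$. Thus $\mu\in\PP_T$.

By Baire's theorem, some $\PP_T$ contains an open ball of $\PP$. The ball is connected, so on it $f_n^\mu=f_n$ does not depend on $\mu$. Take $\mu_1$ of full support in the ball, and let $D_1$ be $\mu_1$ labeled by $h$. An i.i.d.\ stream from $D_1$ begins with $T$ with positive probability, so $\Pr[\A(S_n)=f_n]$ is bounded away from $0$. As the error tends to $0$ in probability, $L_{D_1}(f_n)\to0$. Thus for each $x\in C$ we have $f_n(x)=h(x)$ for all large $n$.

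Finally, take a finitely supported rational $\mu_0$ in the ball, and label it by $h$ to get $D_0$. The description $(T,D_0)$ determines every $f_n$. Decode $x$ as the eventual value of $f_n(x)$, or as $0$ if this is undefined. This gives $h$ on $C$. \qed

\subsection{Proof of Theorem~\ref{thm:borel}}\label{sec:pf3}

The main step is the following dichotomy.

\begin{lemma}\label{lem:dich}
Let $\HH$ be measurable. Either some mistake tree has all of its branches realized, or some Borel learner satisfies~\eqref{eq:cons}.
\end{lemma}

In the usual online game, the adversary may force mistakes forever although no single hypothesis explains all the labels. We prevent this by making the adversary disclose, digit by digit, a hypothesis and a certificate for every label.

\begin{proof}
By (F1) we may take $\Theta=\BB$, and there is a closed set $R\subseteq\BB\times\X\times\Y\times\BB$ such that
\begin{align}\label{eq:R}
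h_\theta(x)=y\iff(\theta,x,y,z)\in R\text{ for some }z\in\BB.
\end{align}

A \emph{position} $p$ of length $r$ consists of a sample $((x_i,y_i))_{i\le r}$ and words $w_0,w_1,\dots,w_r\in\NN^r$. It is \emph{live} if there are $\theta$ extending $w_0$ and $z_i$ extending $w_i$ such that $(\theta,x_i,y_i,z_i)\in R$ for $1\le i\le r$. The positions form a Polish space, in which the live ones form an analytic set. The position $p_0$ of length $0$ is live.

For $a\in\NN^{2r+2}$, the \emph{successor} $p[x,y,a]$ appends $(x,y)$ to the sample. It uses $r+1$ entries of $a$ to extend each of $w_0,\dots,w_r$ by one digit, and the other $r+1$ entries as the word $w_{r+1}$. The map $(p,x,y,a)\mapsto p[x,y,a]$ is a homeomorphism onto the positions of length $r+1$. If a successor of $p$ is live, so is $p$.

For countable ordinals $\alpha$, define sets $V_\alpha$ recursively. A position $p$ belongs to $V_\alpha$ if it is live and, for every $\beta<\alpha$, there are $x$, labels $y\ne y'$, and $a,a'$ with
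\begin{align}\label{eq:V}
p[x,y,a]\in V_\beta\quad\text{and}\quad p[x,y',a']\in V_\beta.
\end{align}
Thus $V_0$ is the set of live positions. By (F1) and induction, each $V_\alpha$ is analytic.

\smallskip
\noindent\textit{Case 1: $p_0\in V_\alpha$ for every countable $\alpha$.}
A \emph{plan} is a finite complete binary tree of live positions with root $p_0$, in which the two children of each internal node $p$ have the form $p[x,y,a]$ and $p[x,y',a']$ with $y\neq y'$. The plans form an analytic subset of a Polish space. The relation of extending a plan by one level is therefore analytic.

Suppose that this relation is well founded. By induction on $\alpha$, a plan whose leaves all lie in $V_\alpha$ has rank at least $\alpha$. Indeed, for each $\beta<\alpha$, applying~\eqref{eq:V} at every leaf gives an extension whose leaves lie in $V_\beta$. The plan consisting of $p_0$ alone then has uncountable rank, contrary to (F4).

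So there is an infinite chain of plans, and the instances and labels in its union form a mistake tree. Fix a branch, with examples $(x_i,y_i)_{i\ge1}$. Along it, the words $w_0$ grow to some $\theta\in\BB$, and the words $w_i$ grow to some $z_i\in\BB$. All positions on the branch are live, so $(\theta,x_i,y_i,z_i)$ is a limit of points of $R$. Since $R$ is closed, $h_\theta(x_i)=y_i$ for every $i$. Thus every branch is realized.

\smallskip
\noindent\textit{Case 2: $p_0\notin V_\alpha$ for some countable $\alpha$.}
By recursion on $r$, we build a Borel set $Q_r$ of positions of length $r$, and a Borel map $\rho$ from $Q_r$ to the countable set of ordinals at most $\alpha$, such that
\begin{align}\label{eq:inv}
p\notin V_{\rho(p)}\quad\text{for all }p\in Q_r.
\end{align}
Start with $Q_0=\{p_0\}$ and $\rho(p_0)=\alpha$.

Let $p\in Q_r$ have $\rho(p)\ge1$, and let $x\in\X$. Then there are $\beta<\rho(p)$ and $\hat y\in\Y$ such that
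\begin{align}\label{eq:move}
p[x,y,a]\notin V_\beta\quad\text{for all $y\ne\hat y$ and all $a$}.
\end{align}
If $p$ is live, this follows from~\eqref{eq:inv} and the definition of $V_{\rho(p)}$. Otherwise $\beta=0$ works.

There are countably many pairs $(\beta,\hat y)$, and each works for a coanalytic set of pairs $(p,x)$. By (F3), we can choose $\beta(p,x)$ and $\hat y(p,x)$ as Borel functions. Let $Q_{r+1}$ consist of the successors $p[x,y,a]$ with $p\in Q_r$, $\rho(p)\ge1$ and $y\ne\hat y(p,x)$, and set $\rho(p[x,y,a])=\beta(p,x)$. Both are Borel, and~\eqref{eq:move} preserves~\eqref{eq:inv}.

Define $g_p(x)=\hat y(p,x)$ where this has been chosen, and $g_p=0$ for all other positions. Assign to $x_1,\dots,x_m$ the list of all $g_p$ such that the instances of $p$ are among $x_1,\dots,x_m$. Such a position is specified by finitely many indices, labels and digits. So the list is countable, with a Borel enumeration.

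We check the hypothesis of Lemma~\ref{lem:enum}. Suppose it fails for $h_\theta$ and a sequence with set of instances $C$. We construct positions $p_r\in Q_r$ with instances in $C$, together with $z_1,z_2,\dots$, such that $\theta,z_1,\dots,z_r$ witness that $p_r$ is live.

Given $p_r$, we have $p_r\in V_0$, so $\rho(p_r)\ge1$ by~\eqref{eq:inv}. By assumption, some $x\in C$ has $y=h_\theta(x)\ne\hat y(p_r,x)$. Choose $z_{r+1}$ with $(\theta,x,y,z_{r+1})\in R$. Let $a$ consist of the next digits of $\theta,z_1,\dots,z_r$ and the first $r+1$ digits of $z_{r+1}$. Then $p_{r+1}=p_r[x,y,a]$ is as required, and $\rho(p_{r+1})<\rho(p_r)$.

This gives an infinite decreasing sequence of ordinals, which is impossible. Hence Lemma~\ref{lem:enum} yields a Borel learner that satisfies~\eqref{eq:cons}.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:borel}. Assume (a), and run the learner on an enumeration of a countable set $C$, labeled by $h$. The finitely many mistake times and their correct labels determine $h|_C$. This gives (e).

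Two distinct realized branches give distinct traces on the countable set of instances of the tree, so (e) implies (f). Clearly (f) implies (g). By Lemma~\ref{lem:dich}, (g) implies (a) with a Borel learner. Theorem~\ref{thm:vote} then gives (b)--(d) in the Borel setting.

For this Borel learner and any $\mu$, Lemma~\ref{lem:stable} shows that every $h\in\HH$ is almost everywhere equal to one of the countably many $f$ with $q_j(f)>0$ for some $j$. This gives (h). Finally, applying (h) to a distribution of full support on $C$ gives (e). \qed

\section{A Counterexample Without Measurability}\label{sec:ladder}

Lu's conjecture was stated for arbitrary classes. In that generality it fails, even when every individual hypothesis is Borel. The example is a ladder system, a standard object in set theory, and it needs no axiom beyond ZFC.

\begin{prop}\label{prop:ladder}
There is a class of indicators of countable subsets of $\RR$ that satisfies (e)--(h) and none of (a)--(d).
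\end{prop}

\begin{proof}
Identify a subset of $\RR$ of size $\aleph_1$ with the set $\omega_1$ of countable ordinals. For each limit ordinal $\alpha<\omega_1$, choose a set $E_\alpha\subseteq\alpha$ of order type $\omega$ with supremum $\alpha$. Let $\HH$ consist of the indicators of these sets. Note that
\begin{align}\label{eq:ladder}
E_\alpha\cap\beta\text{ is finite whenever }\beta<\alpha.
\end{align}

Let $C\subseteq\RR$ be countable, and choose $\beta<\omega_1$ with $C\cap\omega_1\subseteq\beta$. There are countably many $\alpha\le\beta$, and by~\eqref{eq:ladder} every other $E_\alpha$ meets $C$ in a finite set. This proves (e), and hence (f) and (g). Modulo $\mu$-null sets, a countable set is determined by its intersection with the countably many atoms of $\mu$. So (h) holds as well.

Suppose that $\Phi$ satisfies~\eqref{eq:cons}. Fix a limit ordinal $\alpha$, and keep presenting instances below $\alpha$, labeled by $E_\alpha$, on which the current hypothesis errs. This process must stop. It stops at a sample $T_\alpha$ for which $\Phi(T_\alpha)$ agrees with the indicator of $E_\alpha$ everywhere below $\alpha$.

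The largest instance of $T_\alpha$, taken to be $0$ for the empty sample, is smaller than $\alpha$. By Fodor's lemma~\cite{Jech}, a map that sends each countable limit ordinal to a smaller ordinal is constant on an uncountable set. Only countably many samples have a given largest instance. Hence $T_\alpha=T_{\alpha'}$ for some $\alpha<\alpha'$. It follows that $E_\alpha=E_{\alpha'}\cap\alpha$. The left side is infinite and, by~\eqref{eq:ladder}, the right side is finite.

So (a) fails, and by Theorem~\ref{thm:all} so do (b), (c) and (d).
\end{proof}

\end{document}
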